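# Variable selection for spatial semivarying coefficient models under two-site mixing, with a sharp smoothness threshold for median regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang (2018) analysed a group-penalized spline M-estimator for semivarying coefficient models on $\mathbb Z^N$, assuming exponential mixing between all finite sets of sites and smoothness $\gamma>N+1/2$. We control only the dependence between pairs of sites, for a fixed number of bounded covariates and under standard conditions on the design and the convex loss. Any decay of the two-site mixing coefficients defines an effective sample size $m$, which is the sample size $n$ under a summability condition. Tuned to $m$ and $\gamma$, the estimator selects the true model and converges at rate $m^{-\gamma/(2\gamma+1)}$ for every $\gamma>0$, with a box constraint if $\gamma\le1/2$. Suppose also that $\gamma>1/2$ and that the projection of the linear covariates on the varying coefficient part is equally smooth. The estimator of the constant coefficients is then asymptotically linear for smooth scores such as least squares. For quantile regression, a smoothed refit has rate $m^{-1/2}+m^{-2\gamma/(3\gamma+1)}$, and for the median this rate is minimax. Under summable two-site mixing, uniform root-$n$ estimation in median regression is therefore possible exactly when $\gamma\ge1$. Under additional mixing conditions we obtain normal limits, correcting the published variance.

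**Keywords** Random field · Variable selection · Two-site mixing · Quantile regression · Oracle property · Minimax rate

## 1 Introduction

Semivarying coefficient models allow some covariate effects to change with an index variable while the others stay constant. With spatial data, one wants to select and estimate both kinds of effects without modelling the dependence between sites. This paper asks how much dependence can be tolerated.

Penalized selection in spatial linear models was studied by Wang and Zhu (2009) and Chu et al. (2011). Estimation of varying coefficients on mixing random fields was treated by Tang and Cheng (2009) and Lu et al. (2014). The closest work is Wang (2018), whose main theorems assert sparsity and an oracle property for a group $L_r$ penalized spline M-estimator. They require $r\in\{1,2\}$, exponential mixing, a condition on joint densities of the index variable, and smoothness $\gamma>N+1/2$.

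For unpenalized series estimators more is known. Cattaneo et al. (2024) obtain optimal rates for nonsmooth losses and independent data, with $K$ spline terms when $K^2/n\to0$ up to logarithms. Chen and Christensen (2015) and Lee and Robinson (2016) treat least squares under dependence, and the latter allow long memory. Deb and Mukherjee (2024) cover risk minimization for sequences with $\beta$- and $\rho$-mixing between past and future. Luo and Zhou (2026) study sieve M-regression for time series. We know of no published oracle theory for general convex losses that restricts only pairs of observations.

Our contributions are as follows. Precise conditions are given in Sect. 2.2.

(I) Selection consistency and the rate $m^{-\gamma/(2\gamma+1)}$ hold under arbitrarily slow two-site mixing. This is true for all $N$, all $r\in[1,\infty]$ and all $\gamma>0$, with a box constraint when $\gamma\le1/2$. For bounded scores, decay $|j|^{-\kappa}$ with any $\kappa>N$ gives $m=n$.

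(II) With a smooth projection and small enough penalties on the relevant coefficients, the parametric estimator has the oracle linear expansion. For smooth scores this needs only $\gamma>1/2$ and two-site mixing. Under the mixing assumption of Wang (2018), it holds for nonsmooth scores when $\gamma>1$.

(III) For median regression with a smooth projection and $\gamma>1/2$, the minimax rate of the parametric part is $m^{-1/2}+m^{-2\gamma/(3\gamma+1)}$. Under summable two-site mixing, a smoothed refit has the oracle expansion when $\gamma>1$. When $\gamma<1$, no estimator is uniformly root-$n$ consistent.

Two-site mixing bounds variances and nothing more, so blocking and exponential inequalities are unavailable. We use convexity to reduce the loss on each knot interval to a fixed family of score increments. Their variances are then summed with random signs, a device used for density estimation by Rio (2017, Chapter 1). The lower bound rests on a random field that hides the sign of the parametric coefficient exactly.

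Section 2 states the results. Section 3 gives two examples that explain where they differ from the published theorem. Proofs are in the Appendix.

## 2 Group penalized M-type estimation under two-site mixing

### 2.1 The spatial model and its dependence

Let $V_i=(Y_i,X_i,Z_i,U_i)$, $i\in\mathbb Z^N$, be strictly stationary, with

$$Y_i=X_i^\top\alpha_0(U_i)+Z_i^\top\beta_0+\epsilon_i,\qquad X_i\in\mathbb R^p,\quad Z_i\in\mathbb R^q,\quad U_i\in[0,1].\tag{1}$$

The dimensions $p$ and $q$ are fixed. Write $T=(X,Z,U)$. A covariate is relevant if its coefficient is not identically zero, and $X^*,Z^*,\beta^*$ denote the relevant subvectors. We observe a rectangle $\mathcal I_n$ of $n$ sites whose longest side $L$ satisfies $L^N\asymp n\to\infty$. Distances between sites are taken in the maximum norm.

For sets of sites $S,S'$, let $\chi(S,S')$ be the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(V_i:i\in S)$ and $A'\in\sigma(V_i:i\in S')$. Wang (2018) assumes that

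$$\chi(S,S')\le\psi(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S'))\quad\text{for all finite }S,S',\tag{2}$$

where $\psi$ is nondecreasing and $\varphi\downarrow0$ exponentially. We call the field *rapidly mixing* if (2) holds with $\varphi(t)=O(t^{-\kappa})$ for every $\kappa$. Most of our results involve only the two-site coefficients $\chi_j=\chi(\{0\},\{j\})$.

Let $\rho$ be a convex loss and $\Psi$ a nondecreasing version of its derivative. Put $\bar\Psi=1+|\Psi(\epsilon)|$ and $Q(u)=\inf\{t:\Pr(\bar\Psi>t)\le u\}$, and suppose that $E\bar\Psi^2<\infty$. The covariance inequality of Rio (1993) gives

$$|\operatorname{Cov}(f(V_0),f(V_j))|\le4\int_0^{\chi_j}Q^2(u)\,du\qquad\text{if }|f|\le\bar\Psi.\tag{3}$$

Hence the sample mean of such an $f$ has variance $O(1/m)$, where

$$m=n\Big/\Big(1+\sum_{0<|j|<L}\int_0^{\chi_j}Q^2\Big).\tag{4}$$

We have $m\to\infty$ whenever $\chi_j\to0$. We may, and do, take $m=n$ when

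$$\sum_j\int_0^{\chi_j}Q^2<\infty.\tag{5}$$

For bounded $\Psi$, condition (5) says that $\sum_j\chi_j<\infty$. If $E\bar\Psi^{2+s}<\infty$, it follows from $\chi_j=O(|j|^{-\kappa})$ with $\kappa>N(2+s)/s$.

### 2.2 The main results

Partition $[0,1]$ into intervals $J_1,\dots,J_K$ with lengths of exact order $1/K$. Let $B(u)$ be the vector of the $K+d$ associated B-splines of fixed degree $d$, normalized to sum to one. The estimator of Wang (2018) minimizes

$$\mathcal L(\Theta,\beta)=\sum_{i\in\mathcal I_n}\rho\Big(Y_i-\sum_{l=1}^pX_{il}B(U_i)^\top\theta_l-Z_i^\top\beta\Big)+\sum_{l=1}^p\lambda_l^*\|\theta_l\|_r+\sum_{l=1}^q\lambda_l^{**}|\beta_l|,\tag{6}$$

and sets $\hat\alpha_l=B^\top\hat\theta_l$. We allow any $r\in[1,\infty]$ and random nonnegative tuning parameters. When $\gamma\le1/2$, and only then, all coordinates of $(\Theta,\beta)$ are restricted to a sufficiently large fixed interval $[-M_0,M_0]$.

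Let $\mathcal H_\gamma$ be the Hölder class of order $\gamma$ on $[0,1]$. The letters $c,C$ denote positive constants that do not depend on $n$. We use the following conditions.

**A1.** The components of $\alpha_0$ lie in $\mathcal H_\gamma$ with $0<\gamma\le d+1$, and $K\asymp m^{1/(2\gamma+1)}$.

**A2.** $X$ and $Z$ are bounded, and $U$ has a density bounded away from zero and infinity. For all square integrable vector functions $a$ and all vectors $e$,
$$E\{X^{*\top}a(U)+Z^{*\top}e\}^2\ge c\Big(\int_0^1|a|^2+|e|^2\Big).$$

**A3.** $E\bar\Psi^2<\infty$ and $\sup_u\{\Psi(u+1)-\Psi(u)\}<\infty$. Uniformly in $T$, as $s\to0$,
$$\Gamma(s,T):=E\{\Psi(\epsilon+s)\mid T\}=b(T)s+O(s^2),\qquad c\le b\le C.$$

**A4.** $m\le n$, $m\to\infty$, and $\operatorname{Var}\{n^{-1}\sum_{i\in\mathcal I_n}f(V_i)\}\le C/m$ for all measurable $f$ with $|f|\le\bar\Psi$.

**A5.** Put $\tau=n/\sqrt m$. Put $\ell=1$ if $\chi_j=O(|j|^{-\kappa})$ for some $\kappa>N$, and $\ell=\sqrt{\log m}$ otherwise. Let $\bar\lambda^*,\bar\lambda^{**}$ be the largest tuning parameters of relevant covariates, and $\underline\lambda^*,\underline\lambda^{**}$ the smallest of irrelevant ones. Then
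$$\bar\lambda^*K^{(1/r-1/2)_+}+\bar\lambda^{**}K^{-1/2}=O_p(\tau),\qquad \frac{\tau\ell K^{(1/2-1/r)_+}}{\underline\lambda^*}+\frac{\tau\ell K^{1/2}}{\underline\lambda^{**}}=o_p(1).$$

Condition A4 is the only dependence assumption, and it holds with (4) as soon as $\chi_j\to0$. Tuning parameters that satisfy A5 are constructed in Sect. 2.3.

**Theorem 1 (Estimation sparsity)** *Assume A1–A5. With probability tending to one, (6) has minimizers, they are exactly its minimizers over the true submodel, and each of them selects precisely the relevant covariates.*

To describe the parametric part, define

$$g(u)=E(bX^*X^{*\top}\mid U=u)^{-1}E(bX^*Z^{*\top}\mid U=u),\qquad W=Z^*-g(U)^\top X^*,\qquad \Xi=E(bWW^\top).$$

Then $E(bWX^{*\top}\mid U)=0$, and $\Xi$ is positive definite by A2.

Call the score *smooth* if $\Psi$ is Lipschitz and, for a bounded version $\Psi'$ of its derivative,

$$\omega(s)=\sup_{0<|y|\le s}\Big|\frac{\Psi(\epsilon+y)-\Psi(\epsilon)}y-\Psi'(\epsilon)\Big|\quad\text{satisfies}\quad E\{\omega(s)\mid T\}\le Cs.$$

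The least squares score is smooth. So is Huber's score when $\epsilon$ has a bounded conditional density.

**Theorem 2 (Oracle property)** *Assume A1–A5.*

*(I) The estimator satisfies*
$$\int_0^1|\hat\alpha-\alpha_0|^2+\frac1n\sum_{i\in\mathcal I_n}|\hat\alpha(U_i)-\alpha_0(U_i)|^2+|\hat\beta-\beta_0|^2=O_p\big(m^{-2\gamma/(2\gamma+1)}\big).$$

*(II) Suppose that the entries of $g$ lie in $\mathcal H_{\gamma'}$ for some $\gamma'>1/2$, and that*
$$\bar\lambda^*K^{1/r}+\bar\lambda^{**}=o_p(\tau).\tag{7}$$
*Suppose also that either (a) the score is smooth and $\gamma>1/2$, or (b) the field is rapidly mixing, $m=n$ and $\gamma>1$. Then*
$$\hat\beta^*-\beta_0^*=\Xi^{-1}\frac1n\sum_{i\in\mathcal I_n}\Psi(\epsilon_i)W_i+o_p(m^{-1/2}).\tag{8}$$

**Remark 1** The setting of Wang (2018) has $m=n$ and $\ell=1$, and falls under case (b). Here we read the boundedness assumption of that paper as almost sure boundedness, and make explicit the usual requirements on the knots and on the density of $U$. Its tuning condition C7 implies A5, and implies (7) when $r=2$. For $r=1$, C7 is too weak for a normal limit; see Example 2.

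For nonsmooth scores under two-site mixing we add a refitting step. It combines post-selection refitting (Belloni and Chernozhukov 2011) with convolution smoothing (Fernandes et al. 2021), and it uses fewer knots than (6). Let $\mathcal K\in C^2(\mathbb R)$ be a symmetric probability density supported on $[-1,1]$, and put

$$\check K\asymp m^{1/(3\gamma+1)},\qquad h=\check K^{-\gamma},\qquad\rho_h(u)=\int\rho(u+hw)\mathcal K(w)\,dw.$$

Obtain $\check\beta$ by minimizing (6) over the selected covariates, with loss $\rho_h$, with $\check K$ knot intervals and without penalty. We need one more condition.

**A6.** The entries of $g$ lie in $\mathcal H_\gamma$. For $s<s'$ in a fixed neighbourhood of zero, $c(s'-s)\le\Gamma(s',T)-\Gamma(s,T)\le C(s'-s)$.

For the quantile loss, suppose that zero is the corresponding conditional quantile of $\epsilon$. The requirements on $\Gamma$ in A3 and A6 then hold if the conditional density is uniformly Lipschitz and bounded away from zero near the origin.

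**Theorem 3 (Refitted estimator)** *Assume A1–A6 and $\gamma>1/2$.*

*(I) $\check\beta-\beta_0=O_p\big(m^{-1/2}+m^{-2\gamma/(3\gamma+1)}\big)$.*

*(II) If (5) holds and $\gamma>1$, then $\check\beta^*$ has the expansion (8) with $m=n$.*

Two-site conditions cannot give a normal limit, because the central limit theorem can fail under pairwise independence (Janson 1988). The expansion (8) reduces the question to a single fixed random field.

**Corollary 1** *Assume (5) and the conditions of Theorem 2(II) or Theorem 3(II). Let $\tilde\beta^*$ be the corresponding estimator. Suppose that either the field is rapidly mixing, or (2) holds with $\sup_k\psi(1,k)<\infty$ and $\sum_j\int_0^{1\wedge\varphi(|j|)}Q^2<\infty$. Then*
$$\sqrt n(\tilde\beta^*-\beta_0^*)\to_dN(0,\Xi^{-1}\Omega\,\Xi^{-1}),\qquad\Omega=\sum_{j\in\mathbb Z^N}E\{\Psi(\epsilon_0)\Psi(\epsilon_j)W_0W_j^\top\}.$$

The next theorem shows that the rates above cannot be improved.

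**Theorem 4 (Lower bounds)** *Let $\rho(u)=|u|$, $p=q=1$, $X\equiv1$ and $\gamma>0$, and let $\mu=\mu_n\to\infty$ be any sequence. There are families $\mathcal M_n$ of stationary models (1), together with constants and a function $\psi$ that do not depend on $n$, with the following properties.*

*Each model has $\alpha_0$ in a fixed ball of $\mathcal H_\gamma$. With both covariates retained, it satisfies A2, A3 and A6 with $g\equiv0$. For disjoint finite $S,S'$, it satisfies*
$$\chi(S,S')\le\psi(|S|,|S'|)\,\mu^{-1}\,1\{\operatorname{dist}(S,S')\le6L\}.\tag{9}$$
*For all large $n$ and all estimators $\tilde\alpha,\tilde\beta$,*

*(I) $\displaystyle\sup_{\mathcal M_n}\Pr\Big\{\int_0^1(\tilde\alpha-\alpha_0)^2\ge c\mu^{-2\gamma/(2\gamma+1)}\Big\}\ge c$;*

*(II) $\displaystyle\sup_{\mathcal M_n}\Pr\big\{|\tilde\beta-\beta_0|\ge c(\mu^{-1/2}+\mu^{-2\gamma/(3\gamma+1)})\big\}\ge c$.*

**Remark 2** If $\mu\le n$, then (9) implies A4 with $m=\mu$. For unpenalized fits on a prescribed set of covariates, the proofs of Theorems 2(I) and 3(I) depend on the model only through the constants in the conditions. In particular, they do not need the coefficients to be nonzero. Those bounds are therefore uniform, and for median regression both rates are minimax.

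Taking $\mu=n^{\kappa/N}$ gives (2) with $\varphi(t)=(1+t)^{-\kappa}$. This has two consequences.

- For $\kappa<N$, the rates for independent data cannot be attained, so the exponent $N$ is sharp.
- For $\gamma<1$ and $N<\kappa<N(3\gamma+1)/(4\gamma)$, the mixing coefficients are summable, yet no estimator of $\beta_0$ is uniformly root-$n$ consistent. The threshold for the median is thus $\gamma=1$, whereas $\gamma>1/2$ suffices for smooth scores.

We do not claim a normal limit for quantile regression at $\gamma=1$. Nor do we claim (8) for the unsmoothed quantile estimator under two-site mixing alone.

### 2.3 Choice of the tuning parameters

Suppose that the inequality in A2 holds for the full covariate vector, and let $(\alpha^{(0)},\beta^{(0)})$ minimize (6) without penalty. In the manner of Zou (2006), set

$$\lambda_l^*=\frac{\tau K^{-1/r}}{\log m}\big(\|\alpha_l^{(0)}\|_{L^2}+K^{-\gamma}\big)^{-2/\gamma},\qquad\lambda_l^{**}=\frac{\tau}{\log m}\big(|\beta_l^{(0)}|+K^{-\gamma}\big)^{-2/\gamma}.$$

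The proof of Theorem 2(I), applied to all covariates with zero penalty, shows that the initial errors are $O_p(K^{-\gamma})$. The last factor in each formula is thus $O_p(1)$ for a relevant covariate, and its reciprocal is $O_p(K^{-2})$ for an irrelevant one. Hence A5 and (7) hold.

The tuning requires $\gamma$ and a valid $m$. Under (5), nothing further about the dependence has to be known.

## 3 Two examples

Theorem 2(II) of Wang (2018) needs two corrections, and both are built into the statements above. The examples use least squares with $X\equiv1$, $\alpha_0\equiv1$, $\beta_0=1$, $N=1$ and $\gamma=2$. Let $U_i$ be uniform, $\varsigma_i$ random signs and $e_i$ standard normal, all independent.

**Example 1 (the variance)** Take $Z_i=(\varsigma_i+\varsigma_{i+1})/\sqrt2$ and $\epsilon_i=(e_i+e_{i+1})/\sqrt2$, with zero penalties. The field is 1-dependent, $W=Z$ and $\Xi=1$. Corollary 1 gives the limiting variance $1+2\cdot\frac12\cdot\frac12=\frac32$. The published formula keeps only the term $j=0$ of $\Omega$, and so gives $1$.

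**Example 2 (the $L_1$ penalty)** Take $Z_i=1+\varsigma_i$, $\epsilon_i=e_i$, $r=1$, $\lambda^{**}=0$ and $\lambda^*=\sqrt nK^{-3/4}$. Conditions C7 and A5 hold, but (7) fails.

By Theorem 2(I), $\|\hat\theta-\mathbf 1\|_2=O_p(K/\sqrt n)$. So all spline coefficients are positive with probability tending to one. The residuals then satisfy $\sum_i\hat\epsilon_iB_s(U_i)=\lambda^*$ for every $s$, and $\sum_i\hat\epsilon_iZ_i=0$. Hence $\sum_i\hat\epsilon_i\varsigma_i=-(K+d)\lambda^*$. Lemma 1(III) below gives
$$n^{-1}\sum_i\hat\epsilon_i\varsigma_i=O_p(n^{-1/2})-(\hat\beta-\beta_0)\{1+o_p(1)\}.$$
Thus $\sqrt n(\hat\beta-\beta_0)$ diverges at rate $K^{1/4}$.

## 4 Appendix

Write $P_nf=n^{-1}\sum_{i\in\mathcal I_n}f(V_i)$, $Pf=Ef(V_0)$ and $\nu=P_n-P$. Estimated parameters are held fixed under $P$. Put $1_k=1\{U\in J_k\}$, so that $P1_k\asymp1/K$, and put
$$\delta=(K/m)^{1/2}.$$
Except in the proof of Theorem 1, we work in the true submodel and omit the stars on $X,Z,\beta$.

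We use three standard facts about splines (Schumaker 1981; de Boor 2001):

- $\int(B^\top\theta)^2\asymp\|\theta\|_2^2/K$;
- $\sup|B^\top\theta|\asymp\|\theta\|_\infty$;
- each function in $\mathcal H_\gamma$, $\gamma\le d+1$, is uniformly within $CK^{-\gamma}$ of a spline.

Fix such an approximation $\alpha_K$ of $\alpha_0$, and let $R=X^\top(\alpha_0-\alpha_K)(U)$.

Write a parameter as $(\alpha_K+a,\beta_0+e)$, and set
$$\vartheta=(a,e),\qquad\|\vartheta\|^2=\int_0^1|a|^2+|e|^2,\qquad\Delta_\vartheta=X^\top a(U)+Z^\top e.$$
Its residual is $\epsilon+R-\Delta_\vartheta$. Let $w\in[0,1]$ be the relative position of $U$ in its knot interval, and let $x=(X\otimes(1,w,\dots,w^d),Z)$. This vector has a fixed dimension $d_0$, and $|x|\le C_x$. Let $t_k\in\mathbb R^{d_0}$ consist of the polynomial coefficients of $a$ on $J_k$, followed by $e$. Equivalence of norms on polynomials of degree $d$ gives

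$$1_k\Delta_\vartheta=1_kx^\top t_k,\qquad K^{-1}\sum_k|t_k|^2\asymp\|\vartheta\|^2,\qquad\max_k|t_k|\le C\sqrt K\|\vartheta\|.\tag{10}$$

Lemmas 1–3 assume A2 and A4 and hold for any $K\le m$. The functions in them are nonrandom but may depend on $n$.

**Lemma 1** *Let $(f_l)$ be a countable family of functions.*

*(I) If $\sum_l|f_l|\le C\bar\Psi$, then $E\sum_l(\nu f_l)^2\le C/m$.*

*(II) If $\sum_l|f_l|\le C$ and $P\sum_l|f_l|\le Ct$, then*
$$E\sum_l(\nu f_l)^2\le\frac Cn\Big\{t+\sum_{j\ne0}\min(\chi_j,t)\Big\}.$$
*As $t\to0$, the expression in braces is $o(1)$ under (5). It is $O(t^{1-N/\kappa})$ if $\chi_j=O(|j|^{-\kappa})$ with $\kappa>N$.*

*(III) If $|f|\le C\bar\Psi$, then $\sup_{\|\vartheta\|\le1}|\nu(f\Delta_\vartheta)|=O_p(\delta)$.*

*Proof* By monotone convergence we may take the family to be finite. For independent random signs $\sigma_l$,
$$\sum_l(\nu f_l)^2=E_\sigma\Big(\nu\sum_l\sigma_lf_l\Big)^2.$$
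For fixed signs, A4 gives (I). In (II), the covariance of $\sum_l\sigma_lf_l$ at lag $j$ is at most $C\chi_j$ by the covariance inequality for bounded variables. It is also at most $Ct$ by the Cauchy–Schwarz inequality. The two orders follow from dominated convergence and from splitting the sum at $|j|=t^{-1/\kappa}$.

For (III), write $\nu(f\Delta_\vartheta)=\sum_kt_k^\top\nu(1_kfx)$. Then apply the Cauchy–Schwarz inequality, (10) and (I). □

The next lemma bounds the curvature of the empirical loss from below. Like the small-ball method of Mendelson (2015), it discards all observations outside a few favourable sets.

**Lemma 2** *Let $\eta(s)=\eta(V,s)$ be nondecreasing in $s$, with $\eta(1)-\eta(-1)\le C$. Put $f_{\sigma,s}=\sigma\{\eta(2\sigma s)-\eta(\sigma s)\}$. Suppose that, for a fixed $s_0\in(0,1/2]$,*
$$E(f_{\sigma,s}\mid T)\ge cs\qquad(\sigma=\pm1,\ 0<s\le s_0).$$
*Let $D(y)=\int_0^y\{\eta(s)-\eta(0)\}\,ds$, and let $R_1$ be a function with $|R_1|\le C\delta$. For each fixed $M$, uniformly over $\vartheta$ with $\max_k|t_k|\le M$,*
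$$P_nD(R_1-\Delta_\vartheta)\ge c\|\vartheta\|^2-O_p(\delta^2).$$

*Proof* Call $k$ active if $|t_k|\ge A\delta$ and $E(\Delta_\vartheta^2\mid U\in J_k)\ge c_1|t_k|^2$. The inactive intervals contribute at most $CA^2\delta^2+Cc_1\|\vartheta\|^2$ to $P\Delta_\vartheta^2$. An active one contributes at most $C|t_k|^2/K$. By A2, we can fix $c_1$ so small that
$$K^{-1}\sum_{k\text{ active}}|t_k|^2\ge c\|\vartheta\|^2-CA^2\delta^2.\tag{11}$$
Put $c_2=(c_1/32)^{1/2}$ and fix $A>0$ with $|R_1|\le c_2A\delta$. Let $\mathcal E$ be a finite $(c_2/C_x)$-net of the unit sphere of $\mathbb R^{d_0}$. For $v\in\mathcal E$, define $E_{k,v}=\{U\in J_k,\ x^\top v\ge3c_2\}$.

Let $k$ be active. Since $|\Delta_\vartheta|\le C_x|t_k|$ on $J_k$,
$$\Pr(|\Delta_\vartheta|\ge4c_2|t_k|\mid U\in J_k)\ge c_1/(2C_x^2).$$
So for some sign $\sigma$, the event $\{U\in J_k,\ -\sigma\Delta_\vartheta\ge4c_2|t_k|\}$ has probability at least $c/K$. Take $v\in\mathcal E$ nearest to $-\sigma t_k/|t_k|$. Then $E_{k,v}$ contains this event. On $E_{k,v}$ we have $-\sigma\Delta_\vartheta\ge2c_2|t_k|$, and hence $\sigma(R_1-\Delta_\vartheta)\ge c_2|t_k|$.

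The increments $f_{\sigma,2^{-l}}$, $l\ge1$, $\sigma=\pm1$, are nonnegative and sum to at most $\eta(1)-\eta(-1)$. Lemma 1(I) therefore shows that
$$\zeta_k^2=\sum_{v,\sigma,l}\{\nu(1_{E_{k,v}}f_{\sigma,2^{-l}})\}^2\quad\text{satisfies}\quad K\sum_k\zeta_k^2=O_p(\delta^2).$$
These variables do not depend on $\vartheta$.

Put $c_3=\min(c_2/3,s_0/M)$, and choose $s=2^{-l}$ in $(c_3|t_k|/2,\,c_3|t_k|]$. Monotonicity gives $D\ge0$, and $D(y)\ge sf_{\sigma,s}$ whenever $\sigma y\ge3s$. Thus, for active $k$,
$$P_n\{1_kD(R_1-\Delta_\vartheta)\}\ge s(cs/K-\zeta_k)\ge c'|t_k|^2/K-CK\zeta_k^2.$$
Sum over the active $k$ and use (11). □

**Lemma 3** *Fix $M$. Let $G(s)=G(V,s)$ be nondecreasing in $s$, with $0\le G(s)\le C$ and $E\{G(s)\mid T\}\le Cs$ for $0<s\le2M$. Uniformly over $s_1,\dots,s_K\in[\delta,M]$,*
$$K\sum_k\big[(P_n+P)\{1_kG(s_k)\}\big]^2\le CK^{-1}\sum_ks_k^2+O_p(\ell^2\delta^2).$$

*Proof* Round each $s_k$ up to a power of two. The means give the first term. The deviations contribute at most $CK\sum_s\sum_k[\nu\{1_kG(s)\}]^2$, where $s$ runs over the $O(\log m)$ powers of two in $[\delta,2M]$. By Lemma 1(I), each inner sum has mean at most $C/m$. If $\chi_j=O(|j|^{-\kappa})$ with $\kappa>N$, Lemma 1(II) improves this to $Cs^{1-N/\kappa}/n$, whose sum over $s$ is $O(1/m)$. □

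**Lemma 4** *Let the field be rapidly mixing. Let $\mathcal F_n$ consist of at most $n^A$ uniformly bounded functions. For every $\iota>0$,*
$$\max_{f\in\mathcal F_n}\frac{n|\nu f|}{(1+nP|f|)^{1/2}}=O_p(n^\iota).$$

*Proof* We use the classical counting argument for moments (see Doukhan 1994). Expand $E(n\nu f)^{2k}$ over $2k$-tuples of sites. Divide each tuple into clusters by linking entries at distance at most $n^{\iota/(2N)}$. By (2), replacing each expectation by the product over its clusters changes the total by at most $C_kn^{2k}\varphi(n^{\iota/(2N)})=o(1)$.

A cluster with one entry has mean zero, and any other cluster contributes at most $C_kP|f|$. So only tuples with $j\le k$ clusters matter, and there are at most $C_kn^{j+k\iota}$ of them. Hence $E(n\nu f)^{2k}\le C_kn^{k\iota}(1+nP|f|)^k$. Apply Markov's inequality and a union bound, with $k>A/\iota$. □

**Proof of (I) of Theorem 2** We treat minimizers over the true submodel. Theorem 1, proved next, identifies them with the full minimizers. By A1, $\delta\asymp K^{-\gamma}$, so $|R|\le C\delta$.

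By A3, Lemma 2 applies to $\eta(s)=\Psi(\epsilon+s)$, and Lemma 3 applies to
$$G_0(s)=\Psi(\epsilon+s)-\Psi(\epsilon-s).$$
The loss part of $n^{-1}\{\mathcal L(\vartheta)-\mathcal L(0)\}$ equals
$$P_nD(R-\Delta_\vartheta)-P_nD(R)-\nu\{\Psi(\epsilon)\Delta_\vartheta\}.$$
Since $0\le D(R)\le C\delta G_0(C\delta)$, Markov's inequality gives $P_nD(R)=O_p(\delta^2)$. The last term is $O_p(\delta)\|\vartheta\|$ by Lemma 1(III). By A5, the absolute change in the penalty, divided by $n$, is at most
$$Cn^{-1}\big(\bar\lambda^*K^{(1/r-1/2)_++1/2}+\bar\lambda^{**}\big)\|\vartheta\|=O_p(\delta)\|\vartheta\|.$$
Therefore, uniformly over $\max_k|t_k|\le M$,
$$n^{-1}\{\mathcal L(\vartheta)-\mathcal L(0)\}\ge c\|\vartheta\|^2-O_p(\delta)\|\vartheta\|-O_p(\delta^2).\tag{12}$$

Consider feasible $\vartheta$ with $\|\vartheta\|\le A\delta$. If $\gamma>1/2$, then (10) gives $\max_k|t_k|\le CAK/\sqrt m\to0$. If $\gamma\le1/2$, the box bounds $\max_k|t_k|$, and it contains $\vartheta=0$ when $M_0$ is large. In both cases (12) applies for large $n$, with $M$ independent of $A$.

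For large $A$, the right side of (12) is positive on $\|\vartheta\|=A\delta$ with probability arbitrarily close to one. By convexity, minimizers then exist and all lie inside this ball. Thus $\|\hat\vartheta\|=O_p(\delta)$.

For the empirical norm, let $t_k$ correspond to $\hat\vartheta=(\hat a,\hat e)$. Lemma 1(I) gives
$$P_n|\hat a(U)|^2\le C\sum_k|t_k|^2P_n1_k\le C\|\hat\vartheta\|^2+CM\Big(\sum_k|t_k|^2\Big)^{1/2}\Big(\sum_k(\nu1_k)^2\Big)^{1/2}=O_p(\delta^2).$$
Adding the approximation error completes the proof. □

**Proof of Theorem 1** We use a dual witness, as in Wainwright (2009). Let $\hat\vartheta$ be a minimizer over the true submodel, and put $y=R-\Delta_{\hat\vartheta}$. By the sum rule for subdifferentials, there are $\Psi_i\in\partial\rho(\epsilon_i+y_i)$ such that $\hat\vartheta$ minimizes
$$\vartheta\mapsto-\sum_i\Psi_i\Delta_\vartheta(T_i)+\operatorname{pen}(\vartheta)\tag{13}$$
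over the feasible part of the submodel. Here $\operatorname{pen}$ is the penalty in (6).

Put $s_k=C(|t_k|+\delta)$, with $C\ge1$ so large that $|y|<s_k$ on $J_k$. Then $K^{-1}\sum_ks_k^2=O_p(\delta^2)$, and $\max_ks_k$ is bounded by a constant with probability tending to one. At a site with $U_i\in J_k$, monotonicity gives $|\Psi_i-\Psi(\epsilon_i)|\le G_0(s_k)$.

Let $\vartheta'$ be any parameter for the irrelevant covariates, with local coefficients $t_k'$. Both (10) and Lemma 1(III) apply to it, since they do not use the inequality in A2. With Lemma 3 and the Cauchy–Schwarz inequality they give, uniformly in $\vartheta'$,
$$\Big|\frac1n\sum_i\Psi_i\Delta_{\vartheta'}(T_i)\Big|\le|\nu\{\Psi(\epsilon)\Delta_{\vartheta'}\}|+C\sum_k|t_k'|P_n\{1_kG_0(s_k)\}=O_p(\ell\delta)\|\vartheta'\|.$$
Now $n\delta=\tau\sqrt K$, and
$$\|\vartheta'\|\le CK^{(1/2-1/r)_+-1/2}\sum_l\|\theta_l\|_r+\sum_l|\beta_l|,$$
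where the sums run over the irrelevant covariates. By A5, with probability tending to one,
$$\operatorname{pen}(\vartheta')>\sum_i\Psi_i\Delta_{\vartheta'}(T_i)\quad\text{for all }\vartheta'\ne0.$$

The subgradient inequality for $\rho$ and the minimizing property (13) now give $\mathcal L(\vartheta,\vartheta')>\mathcal L(\hat\vartheta,0)$ for all feasible $(\vartheta,\vartheta')$ with $\vartheta'\ne0$. So the two sets of minimizers coincide. The relevant coefficients have nonzero estimates because $\|\hat\vartheta\|\to_p0$. □

**Proof of (II) of Theorem 2** Keep the notation of the previous proof. Since $\gamma>1/2$, there is no box, $\sup|y|=o_p(1)$ and $\ell\delta^2=o(m^{-1/2})$.

Let $g_K$ be a spline approximation of $g$, and put $W_K=Z-g_K(U)^\top X$. The coefficients of $g_K$ are bounded, and $\sup|W_K-W|=o(K^{-1/2})$. Each coordinate of $W_K$ has the form $\Delta_\vartheta$. Perturbing $\hat\vartheta$ by $\pm\vartheta$ in (13) and using (7), we get
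$$\Big|\frac1n\sum_i\Psi_iW_{K,i}\Big|\le\frac Cn(\bar\lambda^*K^{1/r}+\bar\lambda^{**})=o_p(m^{-1/2}).$$
We show below that
$$\frac1n\sum_i\Psi_iW_{K,i}=\nu\{\Psi(\epsilon)W_K\}+P(byW_K)+o_p(m^{-1/2}).\tag{14}$$
By A4, the first term on the right is $P_n\{\Psi(\epsilon)W\}+o_p(m^{-1/2})$. Orthogonality gives $P(byW)=-\Xi\hat e$. Also
$$P\{by(W_K-W)\}=o_p(\delta K^{-1/2})=o_p(m^{-1/2}).$$
So (14) implies (8).

*Case (a).* Here $\Psi_i=\Psi(\epsilon_i+y_i)$, and A3 gives $P\{\Psi(\epsilon+y)W_K\}=P(byW_K)+O_p(\delta^2)$. On $J_k$, the difference $\Psi(\epsilon+y)-\Psi(\epsilon)$ is within $s_k\omega(s_k)$ of $y\Psi'(\epsilon)$. By A4 and Lemma 1(III), $\nu\{y\Psi'(\epsilon)W_K\}=O_p(\delta^2)$. Lemma 3 with $G=\omega$ gives
$$\sum_ks_k(P_n+P)\{1_k\omega(s_k)\}=O_p(\ell\delta^2).$$
This proves (14).

*Case (b).* Let $v\ge0$ be the positive or negative part of a coordinate of $W_K$. Fix $C_1>C_x\sqrt{d_0}$. For $t\in n^{-1}\mathbb Z^{d_0}$ with $|t|\le1$, put
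$$f_{k,t}^\pm=1_kv\{\Psi(\epsilon+R-x^\top t\pm C_1/n)-\Psi(\epsilon)\}.$$
These are polynomially many bounded functions, and $P|f_{k,t}^\pm|\le C(|t|+\delta)/K$. With probability tending to one, each $t_k$ has a grid point $\bar t_k$ within distance $\sqrt{d_0}/n$. Monotonicity then gives
$$\sum_kP_nf_{k,\bar t_k}^-\le\frac1n\sum_iv_i\{\Psi_i-\Psi(\epsilon_i)\}\le\sum_kP_nf_{k,\bar t_k}^+.$$
By A3, $\sum_kPf_{k,\bar t_k}^\pm=P(byv)+O_p(\delta^2)$. By Lemma 4, Jensen's inequality and (10),
$$\sum_k|\nu f_{k,\bar t_k}^\pm|=O_p(n^{\iota-1})\sum_k\{1+n(|\bar t_k|+\delta)/K\}^{1/2}=O_p\big(n^{\iota-1}\{K+(nK\delta)^{1/2}\}\big).$$
Since $K\delta\asymp K^{1-\gamma}$ and $\gamma>1$, this is $o_p(n^{-1/2})$ for small $\iota$. Again (14) follows. □

**Proof of Theorem 3** By Theorem 1, it suffices to treat the fit on the true submodel. In this proof $K$ stands for $\check K$, and $\delta,R,W_K$ are defined accordingly. Then
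$$|R|\le Ch,\qquad|W_K-W|\le Ch,\qquad\delta^2\asymp h^3,\qquad\sqrt Kh\to0.$$
Let $\Psi_h=\rho_h'$. For small $s$, A3 and the symmetry of $\mathcal K$ give
$$E\{\Psi_h(\epsilon+s)\mid T\}=bs+O(s^2+h^2).\tag{15}$$

*Step 1: a nonrandom centre.* The function
$$\Lambda(\vartheta)=P\{\rho_h(\epsilon+R-\Delta_\vartheta)-\rho_h(\epsilon)\}$$
is convex and differentiable. On $\|\vartheta\|\le Ah$ we have $\sup|R-\Delta_\vartheta|\to0$ by (10). Integrating (15) and using A2 gives $\Lambda(\vartheta)-\Lambda(0)\ge c\|\vartheta\|^2-Ch^2$ on this ball for large $n$, with $c,C$ independent of $A$. So $\Lambda$ has a minimizer $\vartheta^\circ$ with $\|\vartheta^\circ\|\le Ch$.

Put $R^\circ=R-\Delta_{\vartheta^\circ}$ and $\eta(s)=\Psi_h(\epsilon+R^\circ+s)$. Then
$$P(R^\circ)^2\le Ch^2,\qquad\sup|R^\circ|\to0,\qquad P\{\eta(0)\Delta_\vartheta\}=0\ \text{ for all }\vartheta.$$

*Step 2: the stochastic error.* The average smoothed loss at $\vartheta^\circ+\vartheta$ exceeds that at $\vartheta^\circ$ by
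$$P_nD(-\Delta_\vartheta)-\nu\{\eta(0)\Delta_\vartheta\}.$$
By A3 and A6, Lemma 2 applies to this $\eta$ with $R_1=0$. Also $|\eta(0)|\le C\bar\Psi$ and $\sqrt K\delta\to0$. The convexity argument after (12) shows that minimizers exist with probability tending to one. Each has the form $\vartheta^\circ+\vartheta$ with $\|\vartheta\|=O_p(\delta)$.

Fix such a $\vartheta$. Write $\Delta=\Delta_\vartheta$ and $s_k=C_x|t_k|$. We may assume that $\max_ks_k\le1/2$.

*Step 3: the empirical remainder.* We claim that
$$\nu[\{\eta(-\Delta)-\eta(0)\}W_K]=O_p(\delta^2/h).\tag{16}$$
Let $G(s)=\Psi(\epsilon+R^\circ+s)-\Psi(\epsilon+R^\circ-s)$. For $s\le2$ it is bounded, and its conditional mean given $T$ is at most $Cs$ by A6. Differentiating the convolution and using $\int\mathcal K'=\int\mathcal K''=0$ gives
$$|\eta'(0)|\le Ch^{-1}G(2h),\qquad\sup_{|s|\le h}|\eta''(s)|\le Ch^{-2}G(2h).$$
By Lemma 1(III), $\nu\{\eta'(0)\Delta W_K\}=O_p(\delta^2/h)$. On $J_k$, the remainder $\mathcal R=|\eta(-\Delta)-\eta(0)+\eta'(0)\Delta|$ satisfies
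$$\mathcal R\le\begin{cases}Cs_k^2h^{-2}G(2h),&s_k\le h,\\ G(2s_k)+Cs_kh^{-1}G(2h),&s_k>h.\end{cases}$$

Put $H_1=G(2h)$, and $H_l=G(2^lh)-G(2^{l-1}h)$ for $l\ge2$ with $2^lh\le2$. These functions are nonnegative and have a bounded sum. By Lemma 1(I), the variables $\zeta_k^2=\sum_l\{\nu(1_kH_l)\}^2$ satisfy $\sum_k\zeta_k^2=O_p(1/m)$. Moreover,
$$(P_n+P)\{1_kG(2^lh)\}\le C2^lh/K+\sqrt l\,\zeta_k\le C2^l(h/K+\zeta_k).$$
Use this with $l=1$. If $s_k>h$, use it also with the least $l$ such that $2^lh\ge2s_k$. In both cases,
$$(P_n+P)(1_k\mathcal R)\le Ch^{-1}(s_k^2/K+s_k\zeta_k).$$
By (10) and the Cauchy–Schwarz inequality, the sum over $k$ is $O_p(\delta^2/h)$. This proves (16).

*Step 4: conclusion.* The first-order condition gives $P_n\{\eta(-\Delta)W_K\}=0$. We have $P(R^\circ-\Delta)^2=O_p(h^2)$. So (15) and the orthogonality of $W$ give
$$P\{\eta(-\Delta)W_K\}=P\{b(R^\circ-\Delta)W\}+O_p(h^2)=-\Xi(\check\beta-\beta_0)+O_p(h^2).$$
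Since $\delta^2/h\asymp h^2$, combining this with (16) yields
$$\Xi(\check\beta-\beta_0)=\nu\{\eta(0)W_K\}+O_p(h^2).$$
The first term is $O_p(m^{-1/2})$ by A4, and $h^2\asymp m^{-2\gamma/(3\gamma+1)}$. This proves (I).

For (II), $\gamma>1$ gives $h^2=o(n^{-1/2})$. The function $\{\eta(0)-\Psi(\epsilon)\}W_K$ is bounded and tends to zero in $L^1(P)$. Its image under $\nu$ is therefore $o_p(n^{-1/2})$ by Lemma 1(II). Finally, $\nu\{\Psi(\epsilon)(W_K-W)\}=o_p(n^{-1/2})$ by A4. □

**Proof of Corollary 1** Fix a vector $v$ and put $\xi_i=\Psi(\epsilon_i)v^\top W_i$. By (3) and (5), the covariances of this centred field are absolutely summable. By (8), it suffices to prove a central limit theorem for it.

For the second alternative we use the following theorem of Dedecker (1998). Consider a centred stationary ergodic field. Let $\chi_{1,\infty}(t)$ be the mixing coefficient between one site and all sites at distance at least $t$, and let $Q_\xi$ be the upper quantile function of $|\xi_0|$. If
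$$\sum_j\int_0^{\chi_{1,\infty}(|j|)}Q_\xi^2<\infty,$$
then normalized sums over growing sets with relatively negligible boundary converge to $N(0,\sum_jE\xi_0\xi_j)$. Here (2) implies ergodicity, $\chi_{1,\infty}\le C\varphi$ and $Q_\xi\le CQ$. So the theorem applies.

Under rapid mixing, first replace $\xi_i$ by the centred version of $\xi_i1\{|\xi_i|\le M\}$. A $k$-tuple of sites with diameter $t>0$ splits into two groups at distance at least $t/k$. A joint cumulant is a polynomial in joint moments, and it vanishes when the two groups are independent. By (2), it is therefore at most $C_{k,M}\varphi(t/k)$ in absolute value. Hence every cumulant of the truncated sum is $O(n)$, and the method of moments gives a normal limit.

Put $\varrho_M=E\xi_0^21\{|\xi_0|>M\}$. The normalized sum of the discarded parts has variance at most
$$\varrho_M+\sum_{j\ne0}\min\Big(\varrho_M,\ C\int_0^{\chi_j}Q^2\Big).$$
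This bound does not depend on $n$ and tends to zero as $M\to\infty$, which completes the proof. □

**Proof of Theorem 4** We first construct a stationary field from a random probability measure $\mathcal P$ with mean $P$.

Mark each site independently with probability $L^{-N}$. A marked site is a *centre* if no other marked site lies within distance $2L$. Its *patch* consists of the sites within distance $L$, so different patches are disjoint. Attach an independent copy of $\mathcal P$ to each centre. Given the marks and these copies, draw the $V_i$ independently: from the attached copy inside a patch, and from $P$ elsewhere.

The field is stationary with marginal law $P$, and sets more than $6L$ apart are independent. Let $\mathcal A$ be the event that $\mathcal I_n$ contains a centre. On $\mathcal A$, the whole sample lies in one patch. There is at most one centre in $\mathcal I_n$, so
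$$\Pr(\mathcal A)=nL^{-N}(1-L^{-N})^{(4L+1)^N-1}\ge c.$$

We take $\mathcal M_n$ to be the union of two families of such fields. In both, under $P$, $U$ is uniform and $Z$ is an independent random sign. Hence A2 holds.

*First family.* Let $P$ be the law in (1) with an independent standard normal error. Let $\alpha_0$ range over a fixed ball of $\mathcal H_\gamma$, and let $|\beta_0|\le1$. Conditions A3 and A6 hold with $g\equiv0$. Let $\mathcal P$ be the empirical measure of $\lceil\mu\rceil$ independent draws from $P$.

The probability that two sites of $S\cup S'$ use the same draw is at most $(|S|+|S'|)^2/\mu$. Given that this does not happen, their observations are independent with law $P$. This proves (9).

On $\mathcal A$, the data are a randomized function of $\lceil\mu\rceil$ independent observations. The lower bound of Stone (1982) for Gaussian regression states that, with $\mu$ independent observations, every estimator has squared $L^2$ error at least $c\mu^{-2\gamma/(2\gamma+1)}$ with probability at least $c$ at some point of the Hölder ball. This gives (I). The term $\mu^{-1/2}$ in (II) follows from the two-point comparison of $\beta_0=\pm c\mu^{-1/2}$, for which the Kullback–Leibler divergence is $O(c^2)$. This completes the proof when $\gamma\ge1$.

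*Second family.* Let $\gamma<1$. We compare two mixtures over random bumps, as in Birgé and Massart (1995) and Robins et al. (2009). Here the spatial dependence will make the two mixtures identical on $\mathcal A$.

Take $K=\lceil\mu^{1/(3\gamma+1)}\rceil$ equal intervals, and put $h=K^{-\gamma}$. Let $w_k(u)=\{1-K\operatorname{dist}(u,J_k)\}_+$. For $\xi\in\{-1,1\}^K$, put
$$\alpha_\xi=h\sum_k\xi_kw_k.$$
Then $|\alpha_\xi|\le3h$ and $|\alpha_\xi(u)-\alpha_\xi(u')|\le Ch\min(1,K|u-u'|)\le C|u-u'|^\gamma$.

Fix three smooth functions:

- a distribution function $F_0$ with compactly supported density and $F_0(y)=1/2+y$ for $|y|\le1/4$;
- a function $\Phi$ supported on $[-1/4,1/4]$ and equal to one on $[-1/8,1/8]$;
- an odd function $\phi$ supported on $[-2,2]$ and equal to one on $[1/2,3/2]$.

For a small constant $c_0>0$, define
$$A_k(y,u)=c_0h^2\,1\{u\in J_k\}\,\xi_k\,\phi\Big(\frac{y-\alpha_\xi(u)+h\xi_k}h\Big).$$
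Since $w_k=1$ on $J_k$, the argument of $\phi$ depends on $\xi$ only through $\xi_{k-1}$ and $\xi_{k+1}$.

Let $\pi_0',\dots,\pi_{K+1}'$ be independent Bernoulli variables with mean $h$, and put $\pi_k=\pi_k'(1-\pi_{k-1}')(1-\pi_{k+1}')$. The $\pi_k$ have mean $p_0=h(1-h)^2$ and form a 2-dependent sequence. No two adjacent ones are both equal to one. For $\sigma=\pm1$, let $\mathcal P$ give $(Z,U)$ the law specified above, and give $Y$ the conditional distribution function
$$F_{\sigma,\xi,\pi}(y\mid z,u)=F_0(y)-h\Phi(y)\sum_k\frac{1-\pi_k}{1-p_0}\,\xi_kw_k(u)-\sigma z\sum_k\frac{\pi_k}{p_0}A_k(y,u).\tag{17}$$
For large $n$, the perturbation of $F_0$ is supported in $|y|\le1/4$. Its derivative is at most $C(h+c_0)<1$ in absolute value. So (17) is a distribution function. The second family is indexed by $(\sigma,\xi)$, and we check three properties.

(i) *The model holds.* Averaging over $\pi$, the conditional distribution function under $P$ is
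$$F_0(y)-\alpha_\xi(u)\Phi(y)-\sigma z\sum_kA_k(y,u).$$
Its second derivative in $y$ is bounded uniformly in $n$. For $|y-\alpha_\xi(u)|\le h/2$, it equals $1/2+y-\alpha_\xi(u)-\sigma c_0h^2z$. So the conditional median is $\alpha_\xi(u)+\sigma c_0h^2z$, and the conditional density there is one. Thus (1), A3 and A6 hold, with
$$\alpha_0=\alpha_\xi,\qquad\beta_0=\sigma c_0h^2,\qquad b\equiv2,\qquad g\equiv0.$$

(ii) *The mixing bound holds.* By (17),
$$\mathcal P-P=\sum_k(\pi_k-p_0)\Upsilon_k,$$
where the $\Upsilon_k$ are nonrandom signed measures of total variation at most $C(h+h^2/p_0)/K\le Ch/K$.

Fix the marks and an event $E$ determined by the sites in $S$. Expand the product measure that gives the conditional probability of $E$ given the copies of $\mathcal P$. This probability differs from $P^{\otimes S}(E)$ by at most $2^{|S|}$ terms of the form
$$\sum_{k_1,\dots,k_j}a_{k_1\dots k_j}\prod_{l=1}^j\big(\pi_{k_l}^{(l)}-p_0\big),\qquad1\le j\le|S|,\qquad|a_{k_1\dots k_j}|\le(Ch/K)^j.$$
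Here any two of the sequences $\pi^{(l)}$ are either identical or independent copies.

Square such a term. Group its $2j$ indices into clusters by linking those that differ by at most two. Different clusters are independent. A cluster with one entry has mean zero, and any other has absolute mean at most $E|\pi_k-p_0|\le2h$. The second moment is therefore at most
$$C_j\sum_{i=1}^j(Kh)^i(h/K)^{2j}\le C_j'h^3/K\le C_j'/\mu.$$
So the conditional probability of $E$, given the marks and the copies, has variance at most $C_{|S|}/\mu$. Disjoint sets of sites are conditionally independent. The Cauchy–Schwarz inequality now gives (9).

(iii) *The sign $\sigma$ is hidden.* Given $\pi$, obtain $\xi'$ from $\xi$ by reversing $\xi_k$ exactly when $\pi_k=1$. The first sum in (17) involves only indices with $\pi_k=0$, so it does not change. In the second sum, each $A_k$ with $\pi_k=1$ changes sign, because $\xi_k$ is reversed and its two neighbours are not. Hence
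$$F_{-\sigma,\xi',\pi}=F_{\sigma,\xi,\pi}.$$
For each $\pi$, the map $\xi\mapsto\xi'$ preserves the uniform distribution.

It follows that, conditionally on $\mathcal A$, the law of the data averaged over $\xi$ is the same for $\sigma=1$ and $\sigma=-1$. The two values of $\beta_0$ differ by $2c_0h^2$. So every estimator satisfies
$$\max_{\sigma,\xi}\Pr\big(|\tilde\beta-\beta_0|\ge c_0h^2\big)\ge\Pr(\mathcal A)/2\ge c.$$
Since $h^2\asymp\mu^{-2\gamma/(3\gamma+1)}$, this and the first family prove (II). □
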